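# Efficient Estimation of Separable Covariance for Tensors with Heavy Tails along Every Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor $t$-distribution attaches one latent scale to each tensor. We estimate separable covariance in the much larger class of errors whose whitened law has a density and is invariant under rotations of each mode. The errors are independent, but need not have moments or a common law. Consider a mode of dimension $d$, and let $N$ be the product of the other dimensions. A tuning-free estimator recovers its covariance, up to scale, with relative operator norm error of order $\sqrt{d/\{n\min(d,N)\}}$ once this quantity is small. No condition number is restricted. We then find the exact asymptotic minimax error in Fisher–Rao distance for centered data, when $n$ and $d$ diverge and no mode is much longer than the product of the others. For $d\le N$, one tensor is worth
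$$d\Big(\frac13+\frac{4\pi^2}{3}\int\rho^3\Big)$$
Gaussian vectors, where $\rho$ is the limiting density of the logarithms of its whitened squared singular values. This bound is locally minimax, and an explicit one-step estimator attains it without knowing $\rho$. For square matrices, the worst tails in the class cost exactly a factor of three in sample size.

**Keywords:** Adaptive estimation, Free Fisher information, Matrix $t$-distribution, Robust statistics, Tensor analysis.

## 1 Introduction

Regression, classification and graphical modeling of tensor data commonly rely on a separable covariance $\Sigma_M\otimes\cdots\otimes\Sigma_1$. Under normality its estimation is now well understood. Franks, Oliveira, Ramachandran and Walter (2026) gave condition-number-free bounds for the maximum likelihood estimator. He and Cheng (2026) obtained the optimal order of the sample size for each fixed $M$.

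For non-Gaussian data, Wang, Zhang and Mai (2023) proposed the tensor $t$-distribution, a tensor normal variable divided by one random scalar. They observed that a large tensor reveals this scalar, so that one weight per observation removes the heavy tail. They also noted three limitations of the available theory. A scalar cannot give different modes different tails. The classical matrix $t$-distribution, whose latent variable is a matrix, is not covered. Finally, iterative covariance estimators are hard to analyze in high dimensions, so their high-dimensional theory uses a moment estimator and bounded condition numbers.

Matrix-valued latent variables change the problem. They can make every observation nearly rank one. Any weighted sum of the mode-$m$ Gram matrices is then nearly singular unless $n\ge p_m$, whereas a bounded number of square Gaussian matrices suffices. We show that this loss can be avoided, and we compute the loss that remains. Write $d=p_m$ and $N=\prod_{b\neq m}p_b$.

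Our first contribution is a finite-sample guarantee for all independent errors that have densities and are mode-wise rotation invariant after whitening. A sample with $n\min(d,N)\ge Cd$ gives operator norm accuracy (Theorem 1). For the longer mode of a matrix, the sample size and the rate agree with the Gaussian ones up to constants. The result extends to tensor response regression with $q$ predictors, at the cost of a factor $q+1$ in sample size.

Our second and main contribution is the exact efficiency bound for centered data. We assume that $n,d\to\infty$, at any relative speed, and that no mode is much longer than the product of the others. The information in one tensor is an explicit functional of its spectrum. One estimator attains the bound for every limiting spectrum (Theorem 2), and no estimator improves on it over a neighborhood of that spectrum (Theorem 3). Where Wang et al. let each tensor supply its own weight, we let each tensor supply its own score function.

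Third, the bound has a positive floor. For $d\le N$, the exact minimax value over the whole class is $d/3$ Gaussian vectors per tensor. This protection is asymptotically free under tensor $t$ errors, where the same estimator matches the Gaussian oracle. We prove this last statement outside a narrow range of slowly vanishing ratios $d/N$.

Several earlier works are close to ours. For vectors, our first estimator is that of Tyler (1987), whose sample complexity was determined by Franks and Moitra (2020) and Lau and Ramachandran (2025). Soloveychik and Trushin (2016) and Llosa-Vite and Maitra (2022) study separable models with a scalar latent variable. Chikuse (1990) and Ciobotaru and Mazza (2022) treat random subspaces, and Ayadi, Bouchard and Pascal (2026) treat the matrix $t$ likelihood, in fixed dimension.

We also borrow several ideas. Localizing a constrained optimizer by equivariance and Lipschitz concentration is due to He and Cheng, and a Cheeger inequality was used for Tyler's estimator by Franks and Moitra. The cubic integral in our bound is, up to normalization, the free Fisher information of Voiculescu (1993). Hilbert transforms of eigenvalues appear in the shrinkage estimators of Stein (1986) and Ledoit and Wolf (2022). Barbier et al. (2023) use spectral preprocessing for rotation invariant noise. Adaptation by a one-step update with an estimated score goes back at least to Bickel (1982).

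Section 2 defines the distributions. Sections 3 and 4 give the estimators, Section 5 states the theory, and Section 6 discusses its limits. All proofs are in the appendices.

## 2 Tensor notation and mode-wise elliptical distributions

### 2.1 Notation

Tensors have size $p_1\times\cdots\times p_M$ with all $p_b\ge2$, and $p_{-m}=\prod_{b\ne m}p_b$. We write $X_{(m)}$ for the mode-$m$ matricization and $[\![X;A_1,\dots,A_M]\!]$ for the Tucker product. We fix a mode $m$ and set
$$d=p_m,\qquad N=p_{-m},\qquad r=\min(d,N),\qquad \gamma=r/d .$$

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For positive definite matrices,
$$D_{\rm op}(A,B)=\|\log(B^{-1/2}AB^{-1/2})\|,\qquad D_F(A,B)=\|\log(B^{-1/2}AB^{-1/2})\|_F .$$
The second is $\sqrt2$ times the Fisher–Rao distance. Constants $c,C>0$ are universal unless stated otherwise.

If a $d\times d$ positive semidefinite matrix $S$ has nonzero eigenvalues $e^{x_1},\dots,e^{x_r}$, its *log-spectrum* is the measure $\mu_S=d^{-1}\sum_{j\le r}\delta_{x_j}$, which has mass $\gamma$.

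### 2.2 Mode-wise elliptical distributions

**Definition 1.** A random tensor $X$ is *mode-wise spherical* if it has a Lebesgue density and $[\![X;O_1,\dots,O_M]\!]$ has the law of $X$ for all orthogonal $O_1,\dots,O_M$. The tensor $[\![X;\Sigma_1^{1/2},\dots,\Sigma_M^{1/2}]\!]$ is then *mode-wise elliptical* with shape $\Xi=\{\Sigma_1,\dots,\Sigma_M\}$. We normalize $\det\Sigma_b=1$, for both the parameters and their estimators.

For $M=2$, this is the invariance studied by Dawid (1977). A basic example is
$$X=G^{-1/2}[\![Z;W_1^{-1/2},\dots,W_M^{-1/2}]\!],$$
where $Z$ is standard normal, $G>0$ is a scalar, $W_b$ is standard Wishart with $\nu_b+p_b-1$ degrees of freedom, and all are independent. Each mode has its own tail parameter $\nu_b>0$. Keeping only $G\sim\chi^2_\nu/\nu$ gives the tensor $t$-distribution. Keeping only $W_1$, with $M=2$, gives the matrix $t$-distribution.

## 3 Robust covariance estimation

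### 3.1 Model

We observe independent tensors
$$E_i=[\![X_i;\Sigma_1^{1/2},\dots,\Sigma_M^{1/2}]\!],\qquad i=1,\dots,n, \tag{1}$$
where the $X_i$ are mode-wise spherical with unknown, possibly different, laws.

Let $Q$ be a positive definite $N\times N$ matrix that is fixed or independent of these observations. With $\Sigma_{-m}=\bigotimes_{b\ne m}\Sigma_b$ and $Q'=\Sigma_{-m}^{1/2}Q\Sigma_{-m}^{1/2}$,
$$S_i:=E_{i(m)}QE_{i(m)}^T=\Sigma_m^{1/2}T_i\Sigma_m^{1/2},\qquad T_i=X_{i(m)}Q'X_{i(m)}^T. \tag{2}$$
Each $T_i$ has rank $r$ almost surely. Given their eigenvalues, the $T_i$ are distributed as $U_i\Lambda_iU_i^T$, where $\Lambda_i$ is diagonal and the $U_i$ are independent and uniform on $SO(d)$.

The tensor response regression $Y_i=B\,\bar\times_{M+1}z_i+E_i$, with fixed predictors $z_i\in\mathbb R^q$, reduces to (1). Divide the sample into groups of size $q+1$. In each group choose a nonzero vector $\alpha$ with $\sum\alpha_iz_i=0$. The contrasts $\sum\alpha_iY_i=\sum\alpha_iE_i$ form $\lfloor n/(q+1)\rfloor$ independent mode-wise elliptical tensors with the same shape, for every $B$.

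### 3.2 The likelihood approach

We use a matrix $t$-type loss with a free scale for each observation:
$$\phi(S)=\min_{u\in\mathbb R}\Big\{\log\det(I+e^uS)-\frac{ru}{2}\Big\},\qquad f(P)=\sum_{i=1}^n\phi(P^{1/2}S_iP^{1/2}).$$
The *pilot estimator* is $\widetilde\Sigma_m=\widehat P^{-1}$, where $\widehat P$ minimizes $f$ over positive definite $P$ with $\det P=1$. We set it to $I$ if there is no unique minimizer.

The function $f$ is geodesically convex (Appendix A). Rescaling an observation does not change the estimator. For $r=1$ it is Tyler's estimator.

## 4 One-step estimation

For $0<\eta\le1$, define
$$k(x)=\frac{\sinh x}{\cosh x-\cos\eta},\qquad g(x)=\frac{\sin\eta}{\cosh x-\cos\eta},\qquad J_0(\gamma)=\frac{1-(1-\gamma)^3}{3}.$$
For a measure $\mu$ on $\mathbb R$ of mass $\gamma\le1$, let
$$\psi_\mu=1-\gamma+k*\mu,\qquad v(\mu)=\int\psi_\mu^2\,d\mu+(1-\gamma)\gamma^2,$$
$$a(\mu)=\frac12\Big\{3J_0(\gamma)+\int(g*\mu)^2\,d\mu-v(\mu)\Big\}. \tag{3}$$

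The *score* $\Psi(S)$ has the same eigenvectors as $S$. It replaces each eigenvalue $e^{x_j}$ by $\psi_{\mu_S}(x_j)$ and each zero eigenvalue by $-\gamma$. Since $k$ is odd, $\operatorname{tr}\Psi(S)=0$. Also $\|\Psi(S)\|_F^2=d\,v(\mu_S)$. The number $a(\mu_S)$ will turn out to be the slope of the expected score.

**Algorithm 1.** Let $\varrho=\min(n,d)$, $\eta=\min(1,1/\log\varrho)$ and $n_1=\lceil n\varrho^{-1/4}\rceil$, with $\varrho$ large enough that $2n_1<n$. Form two batches of size $n_1$, and a third batch from the remaining observations.

1. *Whitening.* On the first batch, compute the pilot $\check\Sigma_b$ of each mode $b\ne m$, with the identity as weight matrix. Put $Q=\bigotimes_{b\ne m}\check\Sigma_b^{-1}$.
2. *Pilot.* On the second batch, compute $\widetilde\Sigma_m$ from the matrices (2).
3. *Update.* On the third batch, put $\widetilde S_i=\widetilde\Sigma_m^{-1/2}S_i\widetilde\Sigma_m^{-1/2}$ and return
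$$\widehat\Sigma_m=\widetilde\Sigma_m^{1/2}e^{\widehat H}\widetilde\Sigma_m^{1/2},\qquad \widehat H=\frac{\sum_i\Psi(\widetilde S_i)}{\sum_ia(\mu_{\widetilde S_i})}.$$

The denominator is positive by Proposition 1 below. The update needs one eigendecomposition per observation.

## 5 Theoretical properties

### 5.1 Finite-sample properties of the pilot

Let $s_i=\min\{1,\log(\lambda_{\max}(T_i)/\lambda_{\min}(T_i))\}$, which equals $1$ if $r<d$. Let $\bar s^2=n^{-1}\sum_is_i^2\le1$.

**Theorem 1.** *Under (1) and (2), let $t\ge1$ and $nr\ge C(d+t)$. Conditionally on the eigenvalues of the $T_i$, with probability at least $1-e^{-t}$, the function $f$ has a unique minimizer and*
$$D_{\rm op}(\widetilde\Sigma_m,\Sigma_m)\le C\,\bar s\,\sqrt{\frac{d+t}{nr}} .$$

The constant does not depend on $M$, $\Xi$, $Q$ or the error laws. Thus $Q=I$ is allowed however badly the other modes are conditioned. The factor $\bar s$ gives an automatic improvement when the tails are only scalar.

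**Corollary 1.** *Let the errors be tensor normal, or tensor $t$ with any $\nu>0$. Run Steps 1 and 2 with any batch size such that $n_1\min(p_b,p_{-b})\ge CM^2(p_b+t)$ for all $b$, where $t\ge1$. With probability at least $1-(M+1)e^{-t}$,*
$$D_{\rm op}(\widetilde\Sigma_m,\Sigma_m)\le C\sqrt{\frac{d+t}{n_1N}} .$$

### 5.2 Properties of the one-step estimator

For a measure $\mu$ of mass $\gamma$ with density $\rho$, define
$$J(\mu)=\frac{1-(1-\gamma)^3}{3}+\frac{4\pi^2}{3}\int\rho(x)^3\,dx .$$
Set $J(\mu)=\infty$ if $\mu$ has no density in $L^3$.

The precision of the update is governed by $a^2/v$, which is at least $2a-v$. The following deterministic fact is therefore the core of the method.

**Proposition 1.** *For every $\eta\in(0,1]$ and every $\mu$ of mass $\gamma\le1$, we have $2a(\mu)-v(\mu)\ge J_0(\gamma)$. If $\eta\to0$ and $\mu_n\to\mu$ weakly, at any relative speed, then*
$$\liminf\{2a(\mu_n)-v(\mu_n)\}\ge J(\mu).$$

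We use the following asymptotic regime.

**(A)** $M$ is fixed, $n\to\infty$, $d\to\infty$, $\max_bp_b/p_{-b}$ is bounded, and $r/d\to\gamma_*\in(0,1]$.

Let $\operatorname{dist}$ be the bounded Lipschitz distance between finite measures, minimized over translations. Let $\mathcal P(\mu,\varepsilon)$ consist of the mode-wise spherical laws under which, with probability at least $1-\varepsilon$, the log-spectrum of $X_{(m)}X_{(m)}^T$ is within distance $\varepsilon$ of $\mu$. The normalized loss is
$$\mathcal L_n=\frac nd\,D_F(\widehat\Sigma_m,\Sigma_m)^2 .$$

**Theorem 2.** *Under (1) and (A), Algorithm 1 has the following properties, uniformly in $\Xi$.*

*(a) If $b>1/J_0(\gamma_*)$, then $\mathbb P(\mathcal L_n>b)\to0$ uniformly over all mode-wise spherical laws of $X_1,\dots,X_n$.*

*(b) Let $\mu$ have mass $\gamma_*$ and let $b>1/J(\mu)$. There is $\varepsilon>0$ such that $\mathbb P(\mathcal L_n>b)\to0$ uniformly over laws of the $X_i$ in $\mathcal P(\mu,\varepsilon)$.*

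*(c) Let the errors be tensor normal, or tensor $t$ with any $\nu>0$. If $d/N$ is either bounded away from zero or $o(\eta^2)$, then*
$$D_F(\widehat\Sigma_m,\Sigma_m)^2\le\{1+o_P(1)\}\,\frac{d^2}{nN}.$$

The sample covariance of $K\gg d$ Gaussian vectors has $D_F^2\approx d^2/K$. Part (c) therefore matches an oracle who knows the latent scales and all the other factors. It covers every tensor of order $M\ge2$ with comparable dimensions. In the same units, part (b) values each tensor at $dJ(\mu)$ vectors.

### 5.3 Minimax optimality

**Theorem 3.** *Assume (A). Let $\mu$ have mass $\gamma_*$, and let $0<b<1/J(\mu)$ and $\varepsilon>0$. There is a sequence of laws, eventually in $\mathcal P(\mu,\varepsilon)$, such that for i.i.d. $X_i$ with these laws every sequence of estimators satisfies*
$$\sup_{\Sigma_m}\mathbb P(\mathcal L_n>b)\to1 .$$
*This holds even if the error law and the other factors are known.*

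Theorems 2(b) and 3 identify $1/J(\mu)$ as the exact local minimax constant. A widely spread density makes $\int\rho^3$ arbitrarily small. Hence $1/J_0(\gamma_*)$ is the exact minimax constant over the whole class.

For square matrices the values are as follows.

| Errors | $J$ | Sample size relative to normal errors |
|---|---|---|
| Tensor normal or tensor $t$ | $1$ | $1$ |
| Matrix $t$, fixed degrees of freedom | $1/2$ | $2$ |
| Worst case over the class | $1/3$ | $3$ |

The first row is computed in Appendix C. For the second, the variables $e^{x_j}/(1+e^{x_j})$ form a Jacobi ensemble with an arcsine limit (Wachter, 1980). Thus $\rho(x)=1/\{2\pi\cosh(x/2)\}$ and $\int\rho^3=1/(8\pi^2)$.

## 6 Discussion

Heavy tails can spread the singular values of a tensor without limit, but its singular vectors remain informative. This is the meaning of the term $J_0$. The cubic term measures the additional information available when singular values lie close together.

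The results have limits. The sharp constants concern centered data, and we have not shown that the factor $q+1$ can be removed in regression. Theorem 2(c) omits ratios $d/N$ that vanish too slowly to be $o(\eta^2)$. Theorem 1 needs $n$ to exceed a constant, so it does not contain the single-observation Gaussian case of He and Cheng (2026). Our estimators also differ from the joint tensor $t$ maximum likelihood estimator, which we do not analyze. Finally, the choices of $\eta$ and $n_1$ are made for the proofs and have not been tuned numerically.

## Appendix A. Proofs for the pilot estimator

We use two standard facts throughout the appendices.

**(F1)** Give $SO(d)^n$ the distance $|U-U'|=(\sum_i\|U_i-U_i'\|_F^2)^{1/2}$. A $K$-Lipschitz function $F$ satisfies $\mathbb P(|F-\mathbb EF|>z)\le2e^{-cdz^2/K^2}$. See Meckes (2019, Chapter 5). For $d=2$ this follows from the logarithmic Sobolev inequality on the circle.

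**(F2)** The geodesics of $D_F$ are $P_t=P^{1/2}e^{tH}P^{1/2}$, with speed $\|H\|_F$. The set $\mathcal B=\{P:\det P=1,\ \|\log P\|\le1\}$ is geodesically convex. For symmetric $\theta,\theta'$,
$$\|\theta-\theta'\|_F\le D_F(e^\theta,e^{\theta'})\le e^{\max(\|\theta\|,\|\theta'\|)}\|\theta-\theta'\|_F .$$
See Bhatia (2007, Chapter 6). Both bounds hold because, in the metric $D_F$, the differential of the exponential at $\theta$ is the following map $\mathcal M_\theta$. In an eigenbasis of $\theta$, it multiplies entry $(j,l)$ by $\sinh(z)/z$, where $z=(\theta_j-\theta_l)/2$.

### A.1 Proof of Theorem 1

By equivariance take $\Sigma_m=I$, so that $S_i=T_i=U_i\Lambda_iU_i^T$. Let $\Pi_i$ project onto the range of $T_i$.

**Step 1: derivatives.** Let $\Gamma(S)=e^uS(I+e^uS)^{-1}$, where $u$ attains the minimum in $\phi(S)$. Equivalently, $u$ is the unique number with $\operatorname{tr}\Gamma(S)=r/2$. Write $A=P^{1/2}$ and $\Gamma_i=\Gamma(AT_iA)$. Differentiating along $P_t$, and minimizing over the scales, gives at $t=0$
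$$f'=\sum_i\operatorname{tr}(\Gamma_iH),\qquad f''=\sum_i\min_{w\in\mathbb R}q_i(H-wI),\qquad q_i(K)=\operatorname{tr}\{K\Gamma_iK(I-\Gamma_i)\}.$$
Since $q_i\ge0$, the function $f$ is geodesically convex.

Put $\Gamma_i^0=\Gamma(T_i)$. It has rank $r$, trace $r/2$ and eigenvalues in $[0,1]$. Its largest $\lceil r/3\rceil$ eigenvalues are therefore at least $1/4$, and its smallest $\lceil d/3\rceil$ are at most $3/4$. Let $\Pi_i^+$ and $\Pi_i^-$ project onto the corresponding columns of $U_i$. As $2\lceil d/3\rceil\le d$, we have $\Pi_i^+\Pi_i^-=0$.

For $P\in\mathcal B$, the optimal values of $u$ for $AT_iA$ and for $T_i$ differ by at most one. Hence
$$A^{-1}\Gamma_iA^{-1}=e^uT_i^{1/2}(I+e^uT_i^{1/2}PT_i^{1/2})^{-1}T_i^{1/2}\succeq e^{-3}\Gamma_i^0,$$
$$A(I-\Gamma_i)A=(P^{-1}+e^uT_i)^{-1}\succeq e^{-1}(I-\Gamma_i^0).$$
For symmetric $K$ and every real $w$, it follows that
$$q_i(K-wI)\ge c\,\|\Pi_i^+AKA^{-1}\Pi_i^-\|_F^2. \tag{4}$$

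**Step 2: a good event.** Let $\mathcal Z_l$ consist of the matrices $ARA^{-1}$, where $A^2\in\mathcal B$ and $R$ is an orthogonal projection of rank $l$. Put $\mathcal N(Z)^2=\sum_i\|\Pi_i^+Z\Pi_i^-\|_F^2$. Let $\mathcal G$ be the event
$$\Big\|\sum_i\Pi_i\Big\|\le16n\gamma,\qquad \mathcal N(Z)^2\ge cn\gamma l\quad\text{for all }Z\in\mathcal Z_l,\ 1\le l\le d/2. \tag{5}$$
We show that $\mathbb P(\mathcal G^c)\le Ce^{-cnr}$.

For a unit vector $x$, the function $(\sum_i|\Pi_ix|^2)^{1/2}$ is 1-Lipschitz with mean at most $\sqrt{n\gamma}$. Apply (F1) on a $1/2$-net of size $5^d$. Since $nr\ge Cd$, this gives the first inequality.

For two distinct columns $x,y$ of a uniform rotation,
$$\mathbb E(x^TZy)^2=\frac{(d+1)\|Z\|_F^2-\operatorname{tr}Z^2-(\operatorname{tr}Z)^2}{(d-1)d(d+2)} .$$
If $Z\in\mathcal Z_l$, then $\operatorname{tr}Z=\operatorname{tr}Z^2=l\le\|Z\|_F^2$ and $\|Z\|\le e$. Thus $\mathbb E\mathcal N(Z)^2\ge n\gamma l/27$, and $\mathcal N(Z)$ is $2e$-Lipschitz in $U$. By (F1), $\mathcal N(Z)\ge c\sqrt{n\gamma l}$ outside an event of probability $2e^{-cnrl}$.

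The set $\mathcal Z_l$ has a Frobenius $\epsilon\sqrt l$-net of size $(C/\epsilon)^{3dl}$, by the covering bound for matrices of rank $l$ (Candès and Plan, 2011, Lemma 3.1). The first inequality of (5) gives $\mathcal N(Z-Z')\le4\sqrt{n\gamma}\|Z-Z'\|_F$. Taking $\epsilon$ to be a small constant and summing over the nets and over $l$ proves the claim.

Let $\widetilde\Pi_i$ project onto the range of $AT_iA$. For $P\in\mathcal B$ we have $\Gamma_i\preceq\widetilde\Pi_i\preceq eA\Pi_iA$. So on $\mathcal G$,
$$\sum_i\Gamma_i\preceq\sum_i\widetilde\Pi_i\preceq Cn\gamma I. \tag{6}$$

**Step 3: strong convexity.** Assume $\mathcal G$ and let $P\in\mathcal B$. Let $H$ be traceless with eigenvalues $h_j$. In its eigenbasis,
$$\mathcal E(h,w):=\sum_iq_i(H-w_iI)=\sum_i\sum_{j<l}(\Gamma_i)_{jl}^2(h_j-h_l)^2+\sum_{i,j}(\Gamma_i-\Gamma_i^2)_{jj}(h_j-w_i)^2 .$$
This is the Dirichlet form of a weighted graph with $d$ coordinate vertices and $n$ sample vertices. Every edge has a coordinate endpoint. By (6), each coordinate vertex has weighted degree at most $Cn\gamma$. By (4) and (5), any vertex set with $l\le d/2$ coordinate vertices has boundary weight at least $cn\gamma l$.

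Let $h_*$ be a median of the $h_j$, and let $y$ be the positive part of $(h,w)-h_*$. Write $Y=\sum_{j\le d}y_j^2$ for the sum over coordinate vertices. Integrating the boundary bound over the level sets of $y^2$ gives
$$cn\gamma Y\le\sum_{\text{edges }ab}\omega_{ab}|y_a^2-y_b^2|\le\mathcal E(y)+2\sqrt{Cn\gamma Y\,\mathcal E(y)},$$
where $\omega_{ab}$ are the edge weights. The last step uses $|y_a^2-y_b^2|\le(y_a-y_b)^2+2y_a|y_a-y_b|$, with $a$ a coordinate endpoint. Therefore $\mathcal E(y)\ge cn\gamma Y$.

The same holds for the negative part, and the two energies sum to at most $\mathcal E(h,w)$. Since $\sum_j(h_j-h_*)^2\ge\|H\|_F^2$,
$$f''\ge cn\gamma\|H\|_F^2\quad\text{throughout }\mathcal B. \tag{7}$$

**Step 4: sensitivity.** Fix $P\in\mathcal B$, and use primes for quantities computed from $U'$. We claim
$$\|\Gamma_i-\Gamma_i'\|_F+\|\widetilde\Pi_i-\widetilde\Pi_i'\|_F\le Cs_i\|U_i-U_i'\|_F. \tag{8}$$
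Geodesic and Frobenius distances on $SO(d)$ are within a factor $\pi/2$. So it suffices to differentiate along $\dot U=\Omega U$ with $\Omega$ antisymmetric. With $Z=A\Omega A^{-1}$ and $V=\Gamma(I-\Gamma)$,
$$\dot\Gamma=D+\dot uV,\qquad D=(I-\Gamma)Z\Gamma+\Gamma Z^T(I-\Gamma),\qquad \dot u=-\frac{\operatorname{tr}D}{\operatorname{tr}V}=-\frac{2\operatorname{tr}(ZV)}{\operatorname{tr}V}.$$
As $\|V\|_F^2\le\operatorname{tr}V$, we get $\|\dot\Gamma\|_F\le C\|\Omega\|_F$. The derivative of $\widetilde\Pi$ is $D$ with $\widetilde\Pi$ in place of $\Gamma$. This proves (8) when $s_i=1$.

If $s_i<1$, then $\widetilde\Pi=I$, and we may rescale so that $I\preceq T\preceq e^{s_i}I$. Now $|u|\le2$ and $V\succeq cI$. Moreover
$$D=e^u(I-\Gamma)A\{\Omega(T-I)-(T-I)\Omega\}A(I-\Gamma).$$
Hence $\|\dot\Gamma\|_F\le C\|D\|_F\le Cs_i\|\Omega\|_F$, and (8) follows.

Write $\Gamma_i-\Gamma_i'=\widetilde\Pi_i(\Gamma_i-\Gamma_i')+(\widetilde\Pi_i-\widetilde\Pi_i')\Gamma_i'$. For $U,U'\in\mathcal G$, (8) and Cauchy–Schwarz give
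$$\Big|\sum_i\operatorname{tr}\{H(\Gamma_i-\Gamma_i')\}\Big|\le C\bar s\sqrt{n\gamma}\,\|H\|_F\,|U-U'|. \tag{9}$$
Here we use (6) and $\bar s=1$ if $r<d$, and $\widetilde\Pi_i=I$ if $r=d$.

Let $P_U$ minimize $f_U$ on $\mathcal B$, and put $\Delta=D_F(P_U,P_{U'})$. By (7), and then (9) along the joining geodesic,
$$cn\gamma\Delta^2\le(f_U-f_{U'})(P_{U'})-(f_U-f_{U'})(P_U)\le C\bar s\sqrt{n\gamma}\,\Delta\,|U-U'| .$$
By (F2), $U\mapsto\log P_U$ is Lipschitz on $\mathcal G$ with constant $K=C\bar s/\sqrt{n\gamma}$.

**Step 5: localization.** A common rotation of the $U_i$ preserves $\mathcal G$ and conjugates the traceless symmetric matrix $\log P_U$. Hence $\mathbb E[\log P_U;\mathcal G]=0$.

For a unit vector $x$, extend $x^T(\log P_U)x$ from $\mathcal G$ to a $K$-Lipschitz function on $SO(d)^n$. Its integral over $\mathcal G$ vanishes and $\mathbb P(\mathcal G)\ge1/2$. So by (F1) its mean is $O(K/\sqrt d)$. Apply (F1) on a $1/4$-net of size $9^d$. With probability at least $1-e^{-t}$, the event $\mathcal G$ holds and
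$$\|\log P_U\|\le CK\sqrt{(d+t)/d}\le C\bar s\sqrt{(d+t)/(nr)}<1 .$$
Then $P_U$ is interior to $\mathcal B$. By geodesic convexity and (7), it is the unique global minimizer. ∎

### A.2 Proof of Corollary 1

By scale invariance we may take the $X_i$ standard normal. If $N<d$, Theorem 1 gives the result directly, so assume $N\ge d$.

Theorem 1 applied to the other modes gives $\|\log Q'\|\le1$ with probability at least $1-(M-1)e^{-t}$. Put $W_i=T_i/\operatorname{tr}Q'-I$. Bernstein's inequality on a net gives
$$\mathbb P\Big[\|W_i\|>C\Big\{\sqrt{\tfrac{d+z}{N}}+\tfrac{d+z}{N}\Big\}\Big]\le2e^{-z}. \tag{10}$$
Since $s_i\le C\min(1,\|W_i\|)$, we have $Ns_i^2\le C(d+z_i)$ for independent $z_i$ with exponential tails. As $t/n_1\le d$, it follows that $\bar s^2\le Cd/N$ with probability at least $1-e^{-t}$. Now apply Theorem 1 to mode $m$. ∎

## Appendix B. Proof of Proposition 1

For three points $x,y,z$, let $(u_1,u_2,u_3)=(x-y,\,y-z,\,z-x)$ and
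$$\mathcal T=-\sum_{j<l}k(u_j)k(u_l),\qquad \mathcal Q=\sum_{j<l}g(u_j)g(u_l).$$
We have $\int k*\mu\,d\mu=0$ and $J_0=\gamma(1-\gamma)+\gamma^3/3$. Symmetrizing over the three points gives
$$v=J_0+\frac13\int(\mathcal T-1)\,d\mu^{\otimes3},\qquad \int(g*\mu)^2d\mu=\frac13\int\mathcal Q\,d\mu^{\otimes3}.$$
Therefore $2a-v=J_0+\frac13\int\{\mathcal Q-2(\mathcal T-1)\}\,d\mu^{\otimes3}$.

Put $\kappa=\cos\eta$ and $\mathcal D=\prod_j(\cosh u_j-\kappa)$. Let $e_1,e_2,e_3$ be the elementary symmetric functions of the $\cosh u_j$. Because $\sum_j u_j=0$,
$$\sinh u_1\sinh u_2=\cosh u_3-\cosh u_1\cosh u_2,\qquad \sum_j\cosh^2u_j=1+2e_3 .$$
These identities give
$$\mathcal T\mathcal D=e_3-\kappa e_2+\kappa e_1-1,\qquad \mathcal D=e_3-\kappa e_2+\kappa^2e_1-\kappa^3,\qquad \mathcal Q\mathcal D=(1-\kappa^2)(e_1-3\kappa).$$
Consequently
$$\mathcal Q-2(\mathcal T-1)=\frac{(1-\kappa)^2(e_1+2+\kappa)}{\mathcal D}.$$
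Since $e_1\ge3$, we obtain
$$2a-v\ge J_0+b_\eta I(\mu),\qquad I(\mu)=\int g(u_1)g(u_2)g(u_3)\,d\mu^{\otimes3},\qquad b_\eta=\frac{(1-\kappa)^2(5+\kappa)}{3\sin^3\eta}. \tag{11}$$
This proves the first assertion. Note that $b_\eta\sim\eta/2$ as $\eta\to0$.

The function $g=\sin\eta\sum_{j\ge0}\kappa^j\operatorname{sech}^{j+1}$ is positive definite, because $\operatorname{sech}$ is. Write $g(x-y)=\langle\xi_x,\xi_y\rangle$ in a Hilbert space. Then $I(\mu)^{1/3}$ is the Schatten 3-norm of $\int\xi_x\otimes\xi_x\,d\mu(x)$. It is therefore convex in $\mu$, and it is translation invariant. Hence $I(\mu)\ge I(\mu*\varphi)$ for every smooth, compactly supported probability density $\varphi$.

The densities $\mu_n*\varphi$ converge locally uniformly to $\mu*\varphi$, and $\eta g(\eta s)\to2/(1+s^2)$. Substitute $y=x+\eta s$ and $z=x+\eta t$. Fatou's lemma gives
$$\liminf\eta I(\mu_n)\ge\int(\mu*\varphi)^3\iint\frac{8\,ds\,dt}{(1+s^2)(1+t^2)\{1+(s-t)^2\}}=\frac{8\pi^2}{3}\int(\mu*\varphi)^3 .$$
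The double integral is evaluated by convolving three Cauchy densities.

Now let $\varphi$ approach a point mass. By weak compactness and lower semicontinuity in $L^3$, the lower limit of $\int(\mu*\varphi)^3$ is at least $\int\rho^3$, and is infinite if $\mu$ has no $L^3$ density. Inequality (11) completes the proof. ∎

## Appendix C. Proofs for the one-step estimator

Let $d_0=(d-1)(d+2)/2$ be the dimension of the space of traceless symmetric matrices. Orthogonal conjugation acts irreducibly on this space. Hence independent, conjugation invariant elements $\Psi_i$ of it satisfy, given their eigenvalues,
$$\mathbb E\Psi_i=0,\qquad \mathbb E\langle\Psi_i,\Psi_j\rangle^2=\|\Psi_i\|_F^2\|\Psi_j\|_F^2/d_0\quad(i\ne j).$$
Distinct cross terms are uncorrelated, so
$$\mathbb E\Big\|\sum_i\Psi_i\Big\|_F^2=\sum_i\|\Psi_i\|_F^2,\qquad \operatorname{Var}\Big\|\sum_i\Psi_i\Big\|_F^2\le\frac2{d_0}\Big(\sum_i\|\Psi_i\|_F^2\Big)^2. \tag{12}$$

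### C.1 Linearization

**Lemma 1.** *Let $T_i=U_i\Lambda_iU_i^T$ with fixed $\Lambda_i$ of rank $r$, and let $\bar a=n^{-1}\sum_ia(\mu_{T_i})$. Let $H$ be fixed, symmetric and traceless, with $\delta=\|H\|\le1$. Compute $\widehat H$ from $\widetilde S_i=e^{H/2}T_ie^{H/2}$, $i\le n$. Then*
$$\mathbb E\Big\|\widehat H-H-\frac{\sum_i\Psi(T_i)}{n\bar a}\Big\|_F\le\frac{C\sqrt d\,\delta}{\eta^{6}}\Big(\delta+\frac1{\sqrt d}+\frac1{\sqrt n}\Big),\qquad \mathbb E\|\widehat H\|\le\frac{C}{\eta^{3}}\Big(\delta+\frac1{\sqrt n}\Big),$$
*where $C$ depends only on a lower bound for $\gamma$.*

**Proof.** Consider one observation. Remainders are measured in operator norm. Define
$$\Phi_y(S)=(S+e^{y+\mathrm i\eta}I)(S-e^{y+\mathrm i\eta}I)^{-1}.$$
Its eigenvalues are $k(x_j-y)+\mathrm ig(x_j-y)$ on the range of $S$ and $-1$ on the kernel. Thus $\|\Phi_y\|\le2/\eta$. If $\Pi$ is the range projection, then
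$$\Psi(S)=(1-\gamma)\Pi+\frac1d\sum_{l\le r}\operatorname{Re}\Phi_{x_l}(S).$$

Along the path $e^{tK/2}Te^{tK/2}$ we have $\dot\Phi=(K-\Phi K\Phi)/2$, and so $\|\ddot\Phi\|\le C\|K\|^2/\eta^3$. Take $K=H-zI$ with $|z|\le\delta$, and write $\Phi=\Phi_y(T)$. Then
$$\Phi_{y+z}(\widetilde S)=\Phi+\tfrac12(H-\Phi H\Phi)-\tfrac z2(I-\Phi^2)+O(\delta^2/\eta^3). \tag{13}$$
The matrix $\Phi_*=2\Pi-I$ obeys the same differential equation. So the range projection changes by $(H-\Phi_*H\Phi_*)/4+O(\delta^2)$.

The ordered log-eigenvalues of $\widetilde S$ are $x_l+z_l$ with $|z_l|\le\delta$. Apply (13) with $(y,z)=(x_l,z_l)$. Together, the terms containing the $z_l$ contribute a matrix that is diagonal in the eigenbasis of $T$. Its nonzero entries are $-d^{-1}\sum_lz_lk'(x_j-x_l)$.

To bound these entries, take the real part of the trace of (13) at $(y,z)=(x_j,0)$. A scalar Taylor expansion of the left side gives
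$$\sum_{l\le r}z_lk'(x_l-x_j)=\sum_{l\le r}H_{ll}\,k'(x_l-x_j)+O(d\delta^2/\eta^3),\qquad H_{ll}=(U^THU)_{ll}.$$
Here $k'$ is even, $|k'|\le C/\eta^2$, and $\mathbb EH_{ll}^2=2\|H\|_F^2/\{d(d+2)\}\le2\delta^2/d$. Therefore
$$\Psi(\widetilde S)=\Psi(T)+\mathcal A(H)+R,\qquad \mathbb E\|R\|\le C\eta^{-3}\delta(\delta+d^{-1/2}), \tag{14}$$
where
$$\mathcal A(H)=\frac{1-\gamma}{4}(H-\Phi_*H\Phi_*)+\frac1{2d}\sum_{l\le r}\operatorname{Re}(H-\Phi_{x_l}H\Phi_{x_l}).$$

For $\Phi=UDU^T$ with $D$ a fixed complex diagonal matrix, irreducibility and a trace computation give
$$\mathbb E[\Phi H\Phi]=\frac{(\operatorname{tr}D)^2+(1-2/d)\operatorname{tr}D^2}{(d-1)(d+2)}\,H=\Big\{\Big(\frac{\operatorname{tr}D}{d}\Big)^2+O\Big(\frac{\|D\|^2}{d}\Big)\Big\}H .$$
With $\mu=\mu_T$, we have $\operatorname{tr}\Phi_*/d=2\gamma-1$ and $\operatorname{tr}\Phi_{x_l}/d=-\psi_\mu(x_l)+\mathrm i(g*\mu)(x_l)$. Up to $O(\eta^{-2}/d)$, the coefficient of $H$ in $\mathbb E\mathcal A(H)$ is therefore
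$$\gamma(1-\gamma)^2+\frac12\int\{1-\psi_\mu^2+(g*\mu)^2\}\,d\mu=a(\mu).$$

By independence, the average of the $\mathcal A_i(H)$ differs from its mean by at most $C\eta^{-2}\delta\sqrt{d/n}$ in expected Frobenius norm. Next, (3) gives $|a(\mu_{\widetilde S})-a(\mu_T)|\le C\delta/\eta^3$, and Proposition 1 gives $a\ge J_0/2\ge\gamma/6$. Finally, (F1) on a net gives $\mathbb E\|\sum_i\Psi(T_i)\|\le C\sqrt n/\eta$. Summing (14) and dividing by $\sum_ia(\mu_{\widetilde S_i})$ proves both bounds. ∎

### C.2 Proof of Theorem 2

Condition on the first two batches and on the eigenvalues of the $T_i$ in the third. Put $e^H=\widetilde\Sigma_m^{-1/2}\Sigma_m\widetilde\Sigma_m^{-1/2}$. By polar decomposition and rotation invariance, the $\widetilde S_i$ have the form required in Lemma 1. The third batch has size $n\{1-o(1)\}$.

Theorem 1 and (A) give $\|\log Q'\|=o_P(1)$ and
$$\delta=O_P(\sigma n^{-1/2}\varrho^{1/8})\quad\text{with }\sigma=1 .$$
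In case (c) with $d\le N$, Corollary 1 permits $\sigma^2=d/N$ instead. Since $\eta^{-1}$ is logarithmic in $\varrho$, the remainder in Lemma 1 is $o_P(\sigma\sqrt{d/n})$, and $\|\widehat H\|=o_P(1)$.

Let $\bar a$ and $\bar v$ be the averages of $a(\mu_{T_i})$ and $v(\mu_{T_i})$ over the third batch. By (F2) and (12),
$$\sqrt{\mathcal L_n}\le\{1+o_P(1)\}\frac{\sqrt{\bar v}}{\bar a}+o_P(\sigma),\qquad \frac{\bar v}{\bar a^2}\le\frac1{2\bar a-\bar v}. \tag{15}$$
All these estimates are uniform in the laws and in $\Xi$.

**(a)** Proposition 1 gives $2\bar a-\bar v\ge J_0(\gamma)$, and (15) applies.

**(b)** Choose $J'$ with $1/b<J'<J(\mu)$. By Proposition 1 and translation invariance, there is $\varepsilon_0>0$ such that $2a(\mu')-v(\mu')\ge J'$ whenever $\eta\le\varepsilon_0$ and $\operatorname{dist}(\mu',\mu)\le\varepsilon_0$. Take $\varepsilon\le\varepsilon_0/2$ with $(1-2\varepsilon)J'>1/b$.

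The log-eigenvalues of $T_i$ and of $X_{i(m)}X_{i(m)}^T$ differ by at most $\|\log Q'\|=o_P(1)$. So with probability tending to one, a fraction at least $1-2\varepsilon$ of the third batch has $2a-v\ge J'$. The other terms are nonnegative, and (15) applies.

**(c)** By scale invariance take the $X_i$ standard normal. Suppose first that $d/N$ is bounded away from zero, and pass to a subsequence with $N/d\to\zeta\in(0,\infty)$. By the Marchenko–Pastur theorem, the translated log-spectrum converges in probability to the density
$$\rho(\log\lambda)=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi},\qquad \lambda_\pm=(1\pm\sqrt\zeta)^2 .$$
Substituting $\lambda=1+\zeta+2\sqrt\zeta\cos\theta$ gives
$$\frac{4\pi^2}{3}\int\rho^3=\frac{8\zeta^2}{3\pi}\int_0^\pi\frac{\sin^4\theta\,d\theta}{1+\zeta+2\sqrt\zeta\cos\theta}=\begin{cases}\zeta^2-\zeta^3/3,&\zeta\le1,\\ \zeta-1/3,&\zeta\ge1.\end{cases}$$
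Since $\gamma_*=\min(1,\zeta)$, we get $J=\zeta$ in both cases, and (b) applies.

Now suppose $\sigma^2=d/N=o(\eta^2)$. Put $k_0=k'(0)=1/(1-\cos\eta)$. A point mass has $a=k_0$, so (3) gives $|a(\mu_{T_i})/k_0-1|\le Cs_i/\eta$. Also $|k(x)-k_0x|\le Ck_0|x|^3/\eta^2$ for $|x|\le2$. With $W_i$ as in (10), this yields
$$\frac{\sqrt{v(\mu_{T_i})}}{k_0}\le\frac{\|W_i\|_F}{\sqrt d}+C\|W_i\|^2+\frac{C\|W_i\|^3}{\eta^2}.$$
For $\|W_i\|>1/2$, the same inequality follows from $|k|\le2/\eta$.

Given $Q'$, (10) yields $\mathbb E\|W_i\|^j\le C_j\sigma^j$, and
$$\mathbb E\|W_i\|_F^2=d(d+1)\frac{\operatorname{tr}Q'^2}{(\operatorname{tr}Q')^2}=\{1+o_P(1)\}\,d\sigma^2 .$$
By Chebyshev's inequality, $\bar a/k_0\to1$ in probability and $\bar v/k_0^2\le\{1+o_P(1)\}\sigma^2$. Now (15) gives the result. ∎

## Appendix D. Proof of Theorem 3

By approximation in $L^1\cap L^3$, choose a smooth, compactly supported density $\rho$ of mass $\gamma_*$ that is within distance $\varepsilon/2$ of $\mu$ and satisfies $b<1/J(\rho)$. Put $\bar\rho=\rho/\gamma_*$.

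**Step 1: a least favorable law.** Let $L(x)=\log|2\sinh(x/2)|$ and $V=L*\bar\rho+W$. Here $W\ge0$ is smooth, vanishes on the support of $\rho$, and equals $|x|$ for large $|x|$. Then $V'$ is bounded and continuous.

Let $e^{x_1},\dots,e^{x_r}$ be the squared singular values of $X_{(m)}$. Give $X_{(m)}$ the density proportional to
$$\exp\Big[-\sum_{j\le r}\big\{rV(x_j)+\max(d,N)\,x_j/2\big\}\Big]. \tag{16}$$
It is invariant under $O(d)\times O(N)$, so $X$ is mode-wise spherical. By the Jacobian of the singular value decomposition, the $x_j$ have joint density proportional to
$$\exp\Big\{-\sum_{j<l}F(x_j,x_l)\Big\}\prod_je^{-V(x_j)},\qquad F(x,y)=V(x)+V(y)-L(x-y).$$
The function $F$ is lower semicontinuous and satisfies $F(x,y)\ge W(x)+W(y)-C$. In particular, (16) is integrable. Constants in this appendix may depend on $\rho$.

We show that the log-spectrum converges in probability to $\rho$, by the usual argument for log-gases (Johansson, 1998). Let $F_0=\iint F\,d\bar\rho\,d\bar\rho$. By Jensen's inequality, the normalizing constant is at least $\exp\{-r^2F_0/2-Cr\}$. Hence
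$$\mathbb P\Big\{\sum_{j\ne l}F(x_j,x_l)>r^2(F_0+r^{-1/2})\Big\}\to0 .$$
Outside this event the empirical measures of the $x_j$ are tight. By truncating $F$, every limit point $\nu$ has $\iint F\,d\nu\,d\nu\le F_0$. On the other hand,
$$\iint F\,d\nu\,d\nu-F_0=2\int W\,d\nu-\iint\log|e^x-e^y|\;d(\nu-\bar\rho)(x)\,d(\nu-\bar\rho)(y).$$
Logarithmic energy is strictly positive on nonzero signed measures of mass zero, so $\nu=\bar\rho$. Thus (16) eventually belongs to $\mathcal P(\mu,\varepsilon)$.

**Step 2: the size of the score.** Take the other factors to be identities and $\Sigma_m=e^\theta$, with $\theta$ symmetric and traceless. Differentiate the logarithm of (16) at $X_{(m)}=e^{-\theta/2}E_{(m)}$. The score of observation $i$ is $\mathcal M_\theta(\Psi_i)$, with $\mathcal M_\theta$ as in (F2). Here $\Psi_i$ is the traceless part of the matrix that has the eigenvectors of $X_{i(m)}X_{i(m)}^T$ and eigenvalues
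$$rV'(x_j)+(d-r)/2\quad(j\le r),\qquad -r/2\quad(j>r).$$

On the support of $\rho$, $2\gamma_*V'$ equals $h(x)=\mathrm{p.v.}\!\int\coth\{(x-y)/2\}\rho(y)\,dy$. We have $\|\Psi_i\|_F^2\le Cd^3$, and Step 1 gives
$$\limsup\frac{4\,\mathbb E\|\Psi_i\|_F^2}{d^3}\le v_0:=\int(1-\gamma_*+h)^2\rho+(1-\gamma_*)\gamma_*^2 .$$

As $\eta\to0$, $k*\rho\to h$ and $g*\rho\to2\pi\rho$ uniformly on the support of $\rho$. By (3), $2v=3J_0+\int(g*\rho)^2\rho-(2a-v)$. Letting $\eta\to0$ and using Proposition 1 gives
$$2v_0\le3J(\rho)-J(\rho),\qquad\text{that is,}\qquad v_0\le J(\rho).$$

**Step 3: a van Trees argument with a cutoff.** Give $\theta$ the centered isotropic Gaussian prior with variance $\tau^2=1/(d\sqrt n)$ in each of its $d_0$ coordinates. Then $e^{\|\theta\|}\to1$ in $L^2$. The gradient in $\theta$ of the logarithm of the joint density is
$$\xi=\mathcal M_\theta\Big(\sum_i\Psi_i\Big)-\frac{\theta}{\tau^2}.$$

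Choose $b_2$ and $J_2$ with $b<b_2<1/J_2<1/J(\rho)$, and put $z=(nd^3J_2)^{1/2}/2$. The prior term has $\mathbb E\|\theta\|_F^2/\tau^4=O(d^3\sqrt n)=o(z^2)$. By Step 2, (12) and independence, $\|\sum_i\Psi_i\|_F^2/(nd^3)$ has vanishing variance and mean at most $J(\rho)/4+o(1)$. Hence
$$\mathbb E(\|\xi\|_F-z)_+=o(z).$$

For any estimator, put $\Delta=\log\widehat\Sigma_m-\theta$. Let $\chi=\chi_0(n\|\Delta\|_F^2/d)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals one on $[0,b]$ and vanishes beyond $b_2$. Integration by parts in $\theta$ gives $\mathbb E[\chi\langle\Delta,\xi\rangle]=d_0\,\mathbb E\chi+O(1)$.

Wherever $\chi>0$ we have $\|\Delta\|_F^2\le b_2d/n$. Since $d_0\ge d^2/2$,
$$d_0\,\mathbb E\chi-O(1)\le\sqrt{b_2d/n}\,\{z\,\mathbb E\chi+o(z)\}\le\sqrt{b_2J_2}\;d_0\,\mathbb E\chi+o(d_0).$$
As $b_2J_2<1$, this forces $\mathbb E\chi\to0$. By (F2), $\mathcal L_n\le b$ implies $\chi=1$. So the prior average of $\mathbb P(\mathcal L_n>b)$ tends to one, and so does its supremum over $\Sigma_m$. ∎
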